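# The Noise Floor of the Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noisy measurements and a constant step size $\eta\in(0,2)$, the mean square error of the randomized sparse Kaczmarz method levels off. The known bounds for this noise floor depend on the conditioning of the system and on the threshold, and they are unbounded already over systems of rank two. We prove a bound that depends only on $\eta$, the noise variance $\sigma^2$, and the rank $r$. The bound is exponential in $r$, and we show that this is unavoidable: for $\eta\le1$, the worst-case floor lies between $\sigma^2(e^{\eta r/22}-1)$ and $\sigma^2(e^{6\eta r}-1)$. Without thresholding, the floor under centered noise is at most $\sigma^2\eta r/(2-\eta)$, so soft-thresholding can amplify noise exponentially. This happens even for Gaussian noise, and it is prevented by D-optimal sampling. The upper bound follows from a family of regularized Bregman distances and a Gronwall inequality in the effective dimension. The lower bounds come from groups of equations sampled on separated time scales.

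**Key words.** randomized sparse Kaczmarz method, linearized Bregman iteration, constant step size, noise floor, effective dimension

**AMS subject classifications.** 65F10, 68Q32, 93E35

## 1. Introduction

Kaczmarz-type methods process one equation at a time, which suits large systems and streaming data. The sparse Kaczmarz method [10, 15] adds a soft-thresholding step to obtain sparse solutions. We work with the learning theory formulation of Lei and Zhou [9]. For $\lambda\ge0$, let $S_\lambda(v)=\operatorname{sgn}(v)\max(|v|-\lambda,0)$, applied componentwise, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 1.** *Let $(x_t,y_t)$, $t\in\mathbb N$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with law $\rho$. The randomized sparse Kaczmarz method (RSK) with step size $\eta$ starts from $w_1=v_1=0$ and iterates*
$$v_{t+1}=v_t-\eta(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=S_\lambda(v_{t+1}).\tag{1.1}$$

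Put $C=\mathbb E[XX^\top]$ and $\Psi(w)=\lambda\|w\|_1+\frac12\|w\|^2$. The target of the method is
$$w^*=\arg\min\{\Psi(w):Cw=\mathbb E[XY]\}.$$
Under a positive variance assumption, it is proved in [9] that variable step sizes give mean square convergence to $w^*$ exactly when they tend to zero and have infinite sum. A constant step size therefore leaves an error, which shows up in the tomography experiment of [9]. We call
$$\mathrm{NF}(\rho)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|w_t-w^*\|^2$$
the *noise floor*, and we ask: **by how much can soft-thresholding raise it?**

For $\lambda=0$, unit rows, and independent centered noise of variance $\sigma^2$, a covariance computation familiar from adaptive filtering gives
$$\mathrm{NF}(\rho)=\frac{\eta}{2-\eta}\,r\sigma^2,\qquad r=\operatorname{rank}C\tag{1.2}$$
(see Proposition 7). Ill-conditioning delays the arrival at the floor but does not change its height.

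For $\lambda>0$ the covariances satisfy no closed recursion, and the known estimates pass through an error bound for the Bregman distance. For $\eta\le1/2$, inequality (4.13) of [9] gives $\mathrm{NF}(\rho)\le2C_3\eta\sigma^2$. Here $C_3$ depends on $\lambda$, $d$, and $w^*$, and is at least the reciprocal of the smallest positive eigenvalue $\sigma_{\min}(C)$. The bounds for independent noise in [17, Lemma 3.2] and, most recently, in [16, section 2.6] are likewise inversely proportional to an error bound constant of the kind introduced in [15]. All of them tend to infinity as two equations become parallel.

We show that the floor is bounded independently of the conditioning, $\lambda$, $d$, and $w^*$, for every $\eta<2$. However, its worst-case growth in $r$ is exponential rather than linear. The reason is that $S_\lambda$ acts as a rectifier on coordinates at the threshold. A group of $m$ equations holds a squared error of about $\eta m/2$ times its noise variance, spread over $m$ directions. Rectification can collect a fixed fraction of this error in one direction. A second group, sampled much less often, then sees it as noise, and the process repeats. To our knowledge, neither the general bound nor this amplification has been established before.

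## 2. Main results

Throughout, $0<\eta<2$ and $\|X\|\le1$ almost surely. The residual $\xi=Y-\langle w^*,X\rangle$ is assumed to satisfy
$$\mathbb E[\xi^2\mid X]\le\sigma^2\quad\text{almost surely}.\tag{2.1}$$
We always have $\mathbb E[\xi X]=0$. We call the noise *centered* if $\mathbb E[\xi\mid X]=0$. This is not assumed unless stated, so inconsistent systems and nonlinear regression functions are included. In those cases the error is still measured from the least squares target $w^*$.

By the Lagrange multiplier rule [9, Lemma 6], a solution $w$ of $Cw=\mathbb E[XY]$ equals $w^*$ if and only if $\partial\Psi(w)$ meets the range of $C$. Fix $v^*\in\partial\Psi(w^*)\cap\operatorname{range}C$. We write $C^+$ for the pseudoinverse and $\|v\|_{C^+}^2=v^\top C^+v$.

The first result, proved in section 4, is the general upper bound.

**Theorem 1.** *Let $\kappa=\eta/(\sqrt2-\sqrt\eta)^2$ and $r=\operatorname{rank}C$. For every $\lambda\ge0$,*
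$$\mathrm{NF}(\rho)\le\sigma^2(e^{\kappa r}-1).$$
*If the noise is centered, then for every $T\in\mathbb N$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|w_t-w^*\|^2\le\sigma^2(e^{\kappa r}-1)+\frac{e^{\kappa r}\|v^*\|_{C^+}^2}{\eta(2-\sqrt{2\eta})\,T}.$$

For fixed $r$ and $\eta\to0$, the bound on the floor is asymptotic to (1.2). The second result, proved in sections 5 and 6, shows that the exponential growth is real. We call $\rho$ a *system of size at most $r$* if $X$ takes its values in a set of at most $r$ linearly independent unit vectors of some $\mathbb R^d$.

**Theorem 2.** *Let $\lambda>0$.*

(a) *If $\eta r\ge22$, there are $\sigma>0$ and a system $\rho$ of size at most $r$ such that $\xi$ is independent of $X$, is symmetric with variance $\sigma^2$, and*
$$\mathrm{NF}(\rho)\ge\sigma^2e^{\eta r/22}.$$

(b) *There is an absolute constant $c>0$ with the following property. If $\eta r\ge1/c$, there are $\sigma>0$ and a system $\rho$ of size at most $r$, in which each equation either is exact or has $N(0,\sigma^2)$ noise, such that*
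$$\mathrm{NF}(\rho)\ge\sigma^2\eta\,e^{c\eta r}.$$

Nonquadratic mirror maps are known to be able to amplify perturbations of the initial point exponentially [18]. Theorem 2 concerns a different quantity, the long-run error on a least squares problem.

The third result shows how to avoid the amplification. Let $L=\operatorname{ess\,sup}X^\top C^+X$ be the largest leverage, so that $r\le L\le1/\sigma_{\min}(C)$.

**Theorem 3.** *Let $\alpha=\eta/(2-\eta)$. For every $\lambda\ge0$ and $T\in\mathbb N$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|w_t-w^*\|^2\le\alpha L\,\mathbb E[\xi^2]+\frac{\|v^*\|_{C^+}^2+2\alpha L\Psi(w^*)}{2\eta T}.$$

Uniform sampling from $n$ rows has $L\le n$. By the Kiefer–Wolfowitz theorem [7], every finite set of rows of rank $r$ carries a probability distribution, a D-optimal design, with $\operatorname{rank}C=L=r$. Under that distribution the floor of the RSK is at most the classical value (1.2).

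Theorem 3 is a short adaptation of a known argument. The RSK is a dual coordinate descent method [14], and we use a Lyapunov function of the type found in [11, 13]. Jin, Lu, and Zhang [6] used this dual viewpoint to obtain rates for ill-posed problems under uniform sampling. Flammarion and Bach [5] used the $C^{-1}$-norm of the dual iterates to bound the prediction error of the averaged iterate, under a kurtosis assumption and a dimension-dependent restriction on the step size. Since $L$ is unbounded for fixed $r$, Theorem 3 does not imply Theorem 1.

Let $\Phi(\eta,r)$ be the supremum of $\mathrm{NF}(\rho)/\sigma^2$ over all $d$, $\lambda\ge0$, $\sigma>0$, and all $\rho$ satisfying (2.1) with $\operatorname{rank}C\le r$.

**Corollary 4.** *For all $0<\eta\le1$ and $r\in\mathbb N$,*
$$e^{\eta r/22}-1\le\Phi(\eta,r)\le e^{6\eta r}-1.$$

*Proof.* The upper bound follows from $\kappa\le\eta/(\sqrt2-1)^2<6\eta$. For $\eta r\ge22$, the lower bound follows from Theorem 2(a). For $\eta r<22$ it follows from (1.2), since $e^{\eta r/22}-1\le\eta r/11$. ∎

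These results have three limitations. They do not identify the best constant in the exponent. The examples in Theorem 2 have small noise and very nonuniform sampling, and we do not bound their dimension $d$. Finally, we do not know whether exponential growth occurs when all equations have Gaussian noise of the same variance.

## 3. Lyapunov functions and technical tools

We use one tool for the upper bounds and another for the lower bounds.

### 3.1. Regularized Bregman distances

Write $\Delta_t=w_t-w^*$, $\xi_t=y_t-\langle w^*,x_t\rangle$, and $e_t=\langle\Delta_t,x_t\rangle-\xi_t$. Let $\mathbb E_t$ denote expectation over $(x_t,y_t)$ given the earlier samples. Then
$$v_{t+1}=v_t-\eta e_tx_t,\qquad\mathbb E_t[e_tx_t]=C\Delta_t,\qquad\mathbb E_t[e_t^2]=\Delta_t^\top C\Delta_t+\mathbb E[\xi^2].\tag{3.1}$$
Almost surely, $x_t$ and $v_t$ lie in $\operatorname{range}C$. Also, $w=S_\lambda(v)$ is equivalent to $v\in\partial\Psi(w)$.

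For $\mu\ge0$, put $G_\mu=(I+\mu C)^{-1}$ and
$$F_\mu(v)=\max_{\delta\in\mathbb R^d}\Big\{\langle v,\delta\rangle-\Psi(w^*+\delta)+\Psi(w^*)-\frac\mu2\delta^\top C\delta\Big\},\qquad Q(v)=\frac12\|v-v^*\|_{C^+}^2.$$
The quantity $F_0(v_t)$ is the Bregman distance between $w^*$ and $w_t$ used in [9], and $\frac12\delta^\top C\delta$ is the excess generalization error of $w^*+\delta$. The function $F_\mu$ is a Moreau envelope of $F_0$. Single Moreau envelopes are established Lyapunov functions in stochastic optimization [3, 4]. We need the whole family, because the noise term for one value of $\mu$ is controlled by the dissipation for the values up to it.

**Lemma 5.** *For $\mu\ge0$ and $v\in\operatorname{range}C$, we have $F_\mu(v)\ge0$ and $\mu F_\mu(v)\le Q(v)$. Moreover,*
$$\mathbb E_tF_\mu(v_{t+1})\le F_\mu(v_t)-\eta\Delta_t^\top CG_\mu\Delta_t+\frac{\eta^2}2\mathbb E_t[e_t^2\,x_t^\top G_\mu x_t],\tag{3.2}$$
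$$\mathbb E_tQ(v_{t+1})\le Q(v_t)-\eta\|\Delta_t\|^2+\frac{\eta^2}2\mathbb E_t[e_t^2\,x_t^\top C^+x_t].\tag{3.3}$$

### 3.2. Multiscale models

We denote the standard basis vectors by $\mathbf e_i$, the vector of ones by $\mathbf 1$, and the positive part by $(\cdot)_+$.

**Definition 2.** *A multiscale model on $\mathbb R^n$ consists of a potential, a partition, and noise variables. The potential has the form*
$$U(z)=\frac12z^\top Hz+\frac12\int\langle a,z\rangle_+^2\,d\nu(a),$$
*where $H$ is positive definite, $\nu$ is a finite Borel measure on $\mathbb R^n$, and*
$$H_{ii}+\int a(i)^2\,d\nu(a)<1,\qquad i=1,\dots,n.\tag{3.4}$$
*The partition divides $\{1,\dots,n\}$ into ordered blocks $B_1,B_2,\dots$, and later blocks are called slower. Each block $B$ has a noise variable $\zeta_B$ with mean zero and variance at most one.*

Given a random vector $z$, a *step in the block $B$* produces
$$z'=z-\eta\big(\partial_iU(z)-\zeta_B\big)\mathbf e_i,$$
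where $i$ is uniform in $B$ and $z,i,\zeta_B$ are independent. We call $z$ an *equilibrium* if $\mathbb E\|z\|^2<\infty$ and, for every block $B$, the restrictions of $z$ and $z'$ to $B$ have the same conditional law given the coordinates in all slower blocks.

The next lemma, proved in section 5, reduces Theorem 2 to lower bounds valid for every equilibrium. It is an averaging argument in the spirit of [8].

**Lemma 6.** *Fix $\lambda>0$ and a multiscale model on $\mathbb R^n$. There are an equilibrium $z$ and systems $\rho_p$, $p\in\mathbb N$, of size at most $n+1$ such that the noise of each equation of $\rho_p$ is distributed as one of the variables $\zeta_B/p$, and*
$$2\,\mathbb EU(z)\le\sup_p\,p^2\,\mathrm{NF}(\rho_p)\le\Phi(\eta,n+1)<\infty.$$

## 4. Upper bounds for the noise floor

We prove Lemma 5, then Theorems 3 and 1, and end with two complements.

*Proof of Lemma 5.* Taking $\delta=0$ shows $F_\mu\ge0$. Since $\Psi(w^*+\delta)-\Psi(w^*)\ge\langle v^*,\delta\rangle$, for $\mu>0$ we have
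$$F_\mu(v)\le\max_\delta\Big\{\langle v-v^*,\delta\rangle-\frac\mu2\delta^\top C\delta\Big\}=\frac{Q(v)}\mu.$$

The function $F_\mu$ is the conjugate of a function that is $1$-strongly convex in the norm defined by $I+\mu C$. Hence, if $\delta$ is the maximizer defining $F_\mu(v_t)$,
$$F_\mu(v_t+h)\le F_\mu(v_t)+\langle\delta,h\rangle+\frac12h^\top G_\mu h\qquad\forall h\in\mathbb R^d.$$
By (3.1), inequality (3.2) follows once we show
$$\delta^\top C\Delta_t\ge\Delta_t^\top CG_\mu\Delta_t.\tag{4.1}$$
For $\mu=0$ we have $\delta=\Delta_t$, and (4.1) is an equality. For $\mu>0$ we have $v_t-\mu C\delta\in\partial\Psi(w^*+\delta)$ and $v_t\in\partial\Psi(w^*+\Delta_t)$. Strong monotonicity of $\partial\Psi$ gives $\langle\mu C\delta,\Delta_t-\delta\rangle\ge\|\Delta_t-\delta\|^2$, that is,
$$\mu\,\delta^\top C\Delta_t\ge\|\Delta_t-\delta\|^2+\mu\,\delta^\top C\delta.$$
The minimum of the right side over all $\delta$ is $\Delta_t^\top(I-G_\mu)\Delta_t=\mu\Delta_t^\top CG_\mu\Delta_t$. This proves (4.1).

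For (3.3), expand the quadratic $Q$. Since $v_t-v^*\in\operatorname{range}C$, the linear term has conditional mean $-\eta\langle v_t-v^*,\Delta_t\rangle$. By strong monotonicity, this is at most $-\eta\|\Delta_t\|^2$. ∎

*Proof of Theorem 3.* By (3.1) and (3.2) with $\mu=0$,
$$\mathbb E_tF_0(v_{t+1})\le F_0(v_t)+\eta\,\mathbb E[\xi^2]-\eta(1-\eta/2)\,\mathbb E_t[e_t^2].$$
Let $V=Q+\alpha LF_0$. Since $\alpha\eta(1-\eta/2)=\eta^2/2$, combining this with (3.3) gives
$$\mathbb E_tV(v_{t+1})\le V(v_t)-\eta\|\Delta_t\|^2+\eta\alpha L\,\mathbb E[\xi^2].\tag{4.2}$$
Sum over $t$, and use $V\ge0$ and $F_0(0)=\Psi(w^*)$. ∎

*Proof of Theorem 1.* Fix $T$, write $\mathbb A=\frac1T\sum_{t=1}^T\mathbb E$, and put $\theta=\sqrt{\eta/2}\in(0,1)$. Define
$$\psi(\mu)=\mathbb A[\Delta_t^\top(I-G_\mu)\Delta_t],\qquad\phi(\mu)=\mathbb A[e_t^2\,\mu x_t^\top G_\mu x_t],\qquad N(\mu)=\operatorname{tr}(I-G_\mu).$$
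The function $N$ is the effective dimension [2], and it increases from $0$ to $r$. All three functions are smooth and vanish at $0$, and
$$\psi'=\mathbb A[\langle G_\mu\Delta_t,x_t\rangle^2],\qquad\phi'=\mathbb A[e_t^2\|G_\mu x_t\|^2],\qquad N'=\mathbb E\|G_\mu X\|^2.$$

Let $b=Q(0)/(\eta T)$ and $\Theta=\theta^2\phi+b$. Multiply (3.2) by $\mu$ and sum over $t$, and also sum (3.3). Since $\mu x^\top G_\mu x\uparrow x^\top C^+x$ for $x\in\operatorname{range}C$, we obtain
$$\psi(\mu)\le\Theta(\mu)\quad\forall\mu\ge0,\qquad\mathbb A\|\Delta_t\|^2\le\lim_{\mu\to\infty}\Theta(\mu).\tag{4.3}$$

Next we bound $\phi$ in terms of $\psi$. By convexity of the square,
$$e_t^2\le\frac1\theta\langle G_\mu\Delta_t,x_t\rangle^2+\frac1{1-\theta}\big(\langle(I-G_\mu)\Delta_t,x_t\rangle-\xi_t\big)^2.$$
Multiply by $\|G_\mu x_t\|^2$ and apply $\mathbb A$. As $\|G_\mu x_t\|\le1$, the first term contributes at most $\psi'/\theta$.

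In the second term, expand the square and use the independence of $\Delta_t$ and $(x_t,y_t)$. We have $\langle(I-G_\mu)\Delta_t,x_t\rangle^2\le\Delta_t^\top(I-G_\mu)\Delta_t$, so the two squares contribute at most $(\psi+\sigma^2)N'$. The cross term is
$$-2\,\mathbb E\big[\xi\,\langle(I-G_\mu)\mathbb A[\Delta_t],X\rangle\,\|G_\mu X\|^2\big].$$
For centered noise it vanishes, and we put $\sigma_T^2=\sigma^2$. In general it is at most $2\sigma\|P\mathbb A[\Delta_t]\|N'$, where $P$ is the orthogonal projection onto $\operatorname{range}C$, and we put $\sigma_T^2=\sigma^2+2\sigma\|P\mathbb A[\Delta_t]\|$. In both cases,
$$\phi'\le\frac{\psi'}\theta+\frac{(\psi+\sigma_T^2)N'}{1-\theta}.$$

Integrating and using (4.3), we find
$$\Theta(\mu)\le b+\theta\,\Theta(\mu)+\frac{\theta^2}{1-\theta}\int_0^\mu(\Theta+\sigma_T^2)\,dN.$$
Since $\theta^2/(1-\theta)^2=\kappa$, Gronwall's inequality yields
$$\Theta(\mu)+\sigma_T^2\le\Big(\sigma_T^2+\frac b{1-\theta}\Big)e^{\kappa N(\mu)}.$$
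By (4.3),
$$\mathbb A\|\Delta_t\|^2\le\sigma_T^2(e^{\kappa r}-1)+\frac{b\,e^{\kappa r}}{1-\theta}.$$
This is the stated inequality for centered noise.

In general, (3.1) gives $\mathbb Ev_{T+1}=-\eta TC\,\mathbb A[\Delta_t]$, and (4.2) gives $\mathbb EQ(v_{T+1})=O(T)$. Hence $P\mathbb A[\Delta_t]=O(T^{-1/2})$ and $\sigma_T\to\sigma$. Letting $T\to\infty$ finishes the proof. ∎

*Remark 1.* Apart from the value of $F_0(0)$, these proofs use only that $\Psi$ is finite and $1$-strongly convex. Both bounds on the floor therefore hold for every such mirror map, with $S_\lambda$ replaced by the gradient of the conjugate of $\Psi$.

For completeness we verify the classical formula (1.2).

**Proposition 7.** *If $\lambda=0$ and the noise is centered, then $\mathrm{NF}(\rho)\le\alpha r\sigma^2$. Equality holds if $\|X\|=1$ and $\mathbb E[\xi^2\mid X]=\sigma^2$ almost surely.*

*Proof.* Let $\mathcal T\Sigma=\mathbb E[(I-\eta XX^\top)\Sigma(I-\eta XX^\top)]$. The matrices $\Sigma_t=\mathbb E[\Delta_t\Delta_t^\top]$ are supported on $\operatorname{range}C$ and satisfy $\Sigma_{t+1}\preceq\mathcal T\Sigma_t+\eta^2\sigma^2C$. The map $\mathcal T$ preserves order, and $\mathcal TP\preceq P-\eta(2-\eta)C$. Hence $\mathcal T^tP\to0$ and
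$$\Sigma_{t+1}-\alpha\sigma^2P\preceq\mathcal T^t(\Sigma_1-\alpha\sigma^2P)\to0.$$
Under the additional assumptions all these inequalities are equalities. Take traces. ∎

For Gaussian and similar noise, the time average in the definition of the floor can be removed.

**Proposition 8.** *If the conditional law of $Y$ given $X$ almost surely has an everywhere positive density, then $\mathbb E\|w_t-w^*\|^2\to\mathrm{NF}(\rho)$.*

*Proof.* The sequence $\{v_t\}$ is a Feller chain on $\operatorname{range}C$. With positive probability, $r$ consecutive inputs form a basis of this space, and the coefficients $\eta e_t$ then have positive conditional densities one after another. So from any state, every set of positive Lebesgue measure has positive probability after any number $t\ge r$ of steps. The chain is therefore irreducible and aperiodic, and compact sets are petite [12, Proposition 6.2.8].

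Let $f(v)=1+\|S_\lambda(v)-w^*\|^2$. By (4.2), the drift of $2V/\eta$ is bounded above and is at most $-f$ outside a compact set. Under these conditions the $f$-norm ergodic theorem [12, Theorem 14.0.1] shows that $\mathbb Ef(v_t)$ converges for every initial state. ∎

## 5. Amplification of impulsive noise

We first prove Lemma 6. We then construct the cascade used in both parts of Theorem 2 and prove part (a).

*Proof of Lemma 6.* Take increasing finite partitions of $\mathbb R^n$ that generate the Borel sets. Let $a_p$ be the function that replaces $a$ by its $\nu$-mean on each cell of the $p$th partition. By martingale convergence, $a_p\to a$ in $L^2(\nu)$. Let $A_p$ be the matrix with one row $\nu(E)^{1/2}a_p|_E$ for each cell $E$ of positive measure. Then, locally uniformly in $z$,
$$z^\top Hz+\|(A_pz)_+\|^2\to2U(z),\qquad Hz+A_p^\top(A_pz)_+\to\nabla U(z).\tag{5.1}$$

By (3.4) and Jensen's inequality, there is a positive diagonal matrix $D_p$ for which the vectors
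$$x^i=(0,\ H^{1/2}\mathbf e_i,\ A_p\mathbf e_i,\ D_p\mathbf e_i),\qquad i=1,\dots,n,$$
have unit length. With the same four groups of coordinates, set
$$v^*=(\Lambda_p,\ 2\lambda\mathbf 1,\ \lambda\mathbf 1,\ 0),\qquad x^0=v^*/\|v^*\|,\qquad w^*=S_\lambda(v^*),$$
where $\Lambda_p\ge2\lambda$ is so large that $\|x^0-(1,0,0,0)\|\le1/p$. The first and last groups show that $x^0,\dots,x^n$ are linearly independent.

Let $\rho_p$ choose $X=x^i$ with probability proportional to $p^{-h}$ for $i\in B_h$, and proportional to $1$ for $i=0$. Given $X=x^i$ with $i\in B$, let $Y=\langle w^*,x^i\rangle+\zeta_B/p$; for $i=0$ use $\zeta_{B_1}$. The noise is centered and $v^*\in\partial\Psi(w^*)\cap\operatorname{range}C$, so $w^*$ is indeed the target. By Theorem 1,
$$K:=\sup_p\,p^2\,\mathrm{NF}(\rho_p)\le\Phi(\eta,n+1)<\infty.$$

Parametrize $\operatorname{range}C$ by $\bar z=(z(0),z)\in\mathbb R^{1+n}$ through $v=v^*+p^{-1}\sum_{i=0}^nz(i)x^i$, and put $R_p(\bar z)=p(S_\lambda(v)-w^*)$. A step of (1.1) with row $x^i$, $i\in B$, subtracts $\eta(\langle R_p(\bar z),x^i\rangle-\zeta_B)$ from $z(i)$ and changes nothing else. A step with row $x^0$ changes only $z(0)$.

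Within distance $\lambda$ of $v^*$, the increment of $S_\lambda$ is the identity on the first two groups of coordinates, the positive part on the third, and zero on the fourth. Thus, locally uniformly in $\bar z$,
$$\|R_p(\bar z)-(z(0),H^{1/2}z,(A_pz)_+,0)\|\to0.$$
Together with (5.1), this gives the locally uniform limits
$$\|R_p(\bar z)\|^2\to z(0)^2+2U(z),\qquad\langle R_p(\bar z),x^i\rangle\to\partial_iU(z)\quad(i\ge1).\tag{5.2}$$

For fixed $p$, we have $\|R_p(\bar z)\|\to\infty$ as $\|\bar z\|\to\infty$. Hence the time averages of the laws of the chain are tight. The chain is Feller, so a weak limit point $\pi_p$ is invariant, and $\int\|R_p\|^2d\pi_p\le K$.

Since $S_\lambda$ is monotone in each coordinate, $\|R_p(t\bar z)\|$ is nondecreasing in $t\ge0$. By (5.2) and the positive definiteness of $H$, there is $c_0>0$ such that, for each $M>0$ and all large $p$, we have $\|R_p\|^2\ge c_0M^2$ outside the ball of radius $M$. By Markov's inequality, $\{\pi_p\}$ is tight. Let $(z(0),z)$ be distributed according to a weak limit point. Then (5.2) and Fatou's lemma give $2\mathbb EU(z)\le K$, and in particular $\mathbb E\|z\|^2<\infty$.

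Finally, let $\varphi$ be a bounded Lipschitz function of the coordinates in $B_h\cup B_{h+1}\cup\cdots$. Its expected change in one step under $\pi_p$ is zero. Row $x^0$ and the rows of faster blocks do not change $\varphi$. The rows of slower blocks have probability $O(1/p)$ relative to those of $B_h$. Divide by the probability of $B_h$ and pass to the limit using (5.2). We get $\mathbb E\varphi(z')=\mathbb E\varphi(z)$ for a step in $B_h$. Such a step leaves the slower coordinates unchanged, so $z$ is an equilibrium. ∎

We now define the cascade. Fix $k\ge1$, $m\ge2$, and $0<\gamma\le1/2$, and put $\beta=\sqrt{1-3\gamma^2}$. There are $k$ blocks $z_1,\dots,z_k\in\mathbb R^m$, called *levels*, each slower than the one before. All levels have the same noise variable $\zeta$. Write
$$s_j=\langle\mathbf 1,z_j\rangle,\qquad u_j=z_j-\frac{s_j}m\mathbf 1,\qquad J_j=\frac{\gamma\|u_j\|}{\sqrt{2\pi}},\qquad s_{k+1}=0.$$
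With $\omega$ standard Gaussian in $\mathbb R^m$, let $U=U_0+\sum_{j=1}^kU_j$, where
$$U_j=\frac{\gamma^2}2s_j^2+\frac{\gamma^4}2\|u_j\|^2+\frac12\mathbb E_\omega\big(\gamma\langle\omega,u_j\rangle+\beta s_{j+1}\big)_+^2.$$

In this section $U_0=0$. In section 6, $U_0$ will depend on $s_1$ and on additional coordinates. In both cases $\partial U_0/\partial s_1$ is nondecreasing and $\beta^2$-Lipschitz in $s_1$, and we define $J_0$ by $\beta J_0=\partial U_0/\partial s_1|_{s_1=0}$. For a coordinate in a level, the left side of (3.4) is at most $2\gamma^2+\gamma^4+\beta^2<1$. Since $s_{k+1}=0$,
$$2U\ge\frac{\gamma^2}2\|u_k\|^2=\pi J_k^2.\tag{5.3}$$

For every $j\ge1$, the derivative $\partial U_{j-1}/\partial s_j$ is nondecreasing and $\beta^2$-Lipschitz in $s_j$, and it equals $\beta J_{j-1}$ at $s_j=0$. Gaussian integration by parts therefore gives
$$\nabla_{z_j}U=q_j\mathbf 1+c_ju_j,\qquad q_j=b_js_j+\beta J_{j-1},\tag{5.4}$$
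where $b_j$ and $c_j$ are functions of the state with
$$\gamma^2\le b_j\le\gamma^2+\beta^2,\qquad c_j=\gamma^4+\gamma^2\,\mathbb P_\omega\big(\gamma\langle\omega,u_j\rangle+\beta s_{j+1}>0\big).$$
The probability is at most $1$, and for $u_j\ne0$ it is at most $\frac12+\beta|s_{j+1}|/(\sqrt{2\pi}\gamma\|u_j\|)$. Hence
$$c_j\|u_j\|^2\le\min\big\{8J_j^2,\ \pi(1+2\gamma^2)J_j^2+|s_{j+1}|J_j\big\}.\tag{5.5}$$

Thus level $j$ has input $J_{j-1}$ and output $J_j$. The next lemma provides the gain factor $\eta(m-1)$, and shows that a small input gives a small output. Let $\mathcal S_j$ be the $\sigma$-algebra generated by the coordinates slower than level $j$.

**Lemma 9.** *There is a constant $K_0=K_0(\eta,m,\gamma)$ such that every equilibrium satisfies, for $1\le j\le k$,*
$$\mathbb E[c_j\|u_j\|^2]\ge\frac{\eta(m-1)}2\big(\mathbb Eq_j^2+\mathbb E\zeta^2\big),\tag{5.6}$$
$$\mathbb E[J_j\mid\mathcal S_j]\le K_0\big(\mathbb E[\,|J_{j-1}|\mid\mathcal S_j]+\mathbb E|\zeta|\big).\tag{5.7}$$

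*Proof.* We drop the index $j$ from $s,u,q,b,c$. A step in level $j$ replaces $u$ by $u-\eta h(\mathbf e_i-\mathbf 1/m)$, where $h=q+cu(i)-\zeta$. It preserves $\mathbb E\|u\|^2$. Since the entries of $u$ sum to zero,
$$\frac2m\mathbb E[c\|u\|^2]=2\,\mathbb E[hu(i)]=\eta\Big(1-\frac1m\Big)\mathbb Eh^2\ge\eta\Big(1-\frac1m\Big)\big(\mathbb Eq^2+\mathbb E\zeta^2\big).$$
This is (5.6).

For (5.7), regard $s_{j+1}$ as a parameter and put
$$W(z_j)=U_j+\frac{\beta^2}2s^2-\frac12(\beta s_{j+1})_+^2.$$
Then $W(0)=0$ and $\nabla W=(\gamma^2+\beta^2)s\mathbf 1+cu$. Integrating along rays gives
$$\frac{\gamma^4}2\|u\|^2\le W\le s^2+\|u\|^2.$$
Each $\partial_iW$ is $1$-Lipschitz in the $i$th coordinate, because $2\gamma^2+\gamma^4+\beta^2<1$. As $W\ge0$, this implies $|\partial_iW|\le\sqrt{2W}$. So $\sqrt W$ is $1$-Lipschitz in each coordinate.

Let $D=bs\mathbf 1+cu$. Since $u\perp\mathbf 1$, we have $\langle\nabla W,D\rangle\ge\|D\|^2\ge\gamma^8W$. The descent inequality in each coordinate now gives
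$$\frac1m\sum_{i=1}^mW(z_j-\eta D(i)\mathbf e_i)\le W(z_j)-\frac{\eta(1-\eta/2)}m\|D\|^2\le\vartheta^2W(z_j),$$
where $\vartheta=(1-\gamma^8\eta(1-\eta/2)/m)^{1/2}<1$.

By (5.4), the actual step is $z_j'=z_j-\eta D(i)\mathbf e_i-\eta(\beta J_{j-1}-\zeta)\mathbf e_i$. The equilibrium property and Jensen's inequality yield
$$\mathbb E\big[\sqrt{W(z_j)}\mid\mathcal S_j\big]=\mathbb E\big[\sqrt{W(z_j')}\mid\mathcal S_j\big]\le\vartheta\,\mathbb E\big[\sqrt{W(z_j)}\mid\mathcal S_j\big]+\eta\,\mathbb E[\,|J_{j-1}|\mid\mathcal S_j]+\eta\,\mathbb E|\zeta|.$$
Rearrange and use $J_j\le\sqrt W/\gamma$. ∎

*Proof of Theorem 2(a).* Let $m=1+\lceil2\pi e/\eta\rceil$ and $k=\lfloor(r-1)/m\rfloor$. Then $m<22/\eta\le r$, so $k\ge1$. Also $km+1\le r\le(k+1)m$.

Take $U_0=0$, so that $J_0=0$. For $0<\epsilon<1$, let $\zeta$ take each of the values $\pm1/\epsilon$ with probability $\epsilon^2/2$, and let it be zero otherwise. Then $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|=\epsilon$. Let $z$ be the equilibrium given by Lemma 6. The implied constants below do not depend on $\epsilon$.

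Since $\mathcal S_j\subset\mathcal S_{j-1}$, induction in (5.7) gives $\mathbb E[J_j\mid\mathcal S_j]=O(\epsilon)$ with a deterministic constant. The variable $s_{j+1}$ is $\mathcal S_j$-measurable, and $\gamma^2\mathbb Es_{j+1}^2\le2\mathbb EU\le\Phi(\eta,r)$. Hence $\mathbb E[|s_{j+1}|J_j]=O(\epsilon)$ for all $j$.

By (5.4), $q_j^2\ge\beta^2J_{j-1}^2-2|s_j|J_{j-1}$. Therefore (5.5) and (5.6) give
$$\pi(1+2\gamma^2)\,\mathbb EJ_j^2\ge\frac{\eta(m-1)}2\big(1+\beta^2\,\mathbb EJ_{j-1}^2\big)-O(\epsilon).$$
Since $\eta(m-1)\ge2\pi e$, iteration and (5.3) yield
$$2\,\mathbb EU\ge\pi\Big(\frac{e\beta^2}{1+2\gamma^2}\Big)^k-O(\epsilon).$$
Finally, $\pi e^k>e^{k+1}\ge e^{r/m}>e^{\eta r/22}$. Choosing first $\gamma$ and then $\epsilon$ small gives $2\mathbb EU>e^{\eta r/22}$. By Lemma 6, one of the systems $\rho_p$ has the required properties, with $\sigma=1/p$. ∎

## 6. Amplification of Gaussian noise

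Level $j$ can cancel the conditional mean of its input by adjusting $s_j$, so only the fluctuations of $J_{j-1}$ are amplified. Impulsive noise makes that mean negligible. For Gaussian noise we instead introduce additional coordinates, called *gates*, which switch the input of the cascade off on every time scale.

The switch is supplied by the following lemma. Its proof, in the appendix, uses a Fourier representation by ridge functions in the manner of Barron [1].

**Lemma 10.** *There are absolute constants $A,\varsigma>0$ with the following property. For every $l\in\mathbb N$ there are a symmetric random vector $\varpi\in\mathbb R^l$ with $\mathbb E\varpi(i)^2=\varsigma^2$ and an even Borel function $f:\mathbb R^l\to[-1,1]$ such that $\Gamma(g)=\mathbb E[f(\varpi)\langle\varpi,g\rangle_+]$ satisfies*

(a) *$\Gamma(g)=0$ unless $tg\in(1,2)^l$ for some $t\in\mathbb R$;*

(b) *$|\Gamma(g)|\ge\tau/(60A^l)$ whenever $\tau>0$ and $g\in[\tau,1.5\tau]^l$.*

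Take $\gamma=\beta=1/2$ and $\zeta=0$ in the cascade. Put $l=k+1$, $\epsilon=10^{-4}/l$, and $\delta=\sqrt\epsilon/\varsigma$. Add gates $g=(g_1,\dots,g_l)$, each forming a block with standard Gaussian noise. Order the blocks, from fast to slow, as
$$g_1,\ z_1,\ g_2,\ z_2,\ \dots,\ g_k,\ z_k,\ g_{k+1},$$
and let
$$U_0=\frac14\|g\|^2+\frac12\mathbb E_\varpi\big(\delta\langle\varpi,g\rangle+\beta f(\varpi)s_1\big)_+^2.$$
For a gate, the left side of (3.4) is $\frac12+\epsilon<1$. For a coordinate in level 1, $U_0$ contributes at most $\beta^2$ to it. So this is a multiscale model. The conditions on $U_0$ in section 5 hold, with $J_0=\delta\Gamma(g)$.

Let $\mathcal G_j$ be the $\sigma$-algebra generated by the coordinates slower than $g_j$. For $1\le j\le k$, let $\Omega_j$ be the event that no real $t$ satisfies $tg_i\in(1,2)$ for all $i\ge j$.

**Lemma 11.** *There is an absolute constant $c_*>0$ such that every equilibrium satisfies*
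$$\mathbb P(\Omega_j\mid\mathcal G_j)\ge\frac14\quad(1\le j\le k),\qquad\mathbb EJ_0^2\ge\eta\,c_*^k.$$

*Proof.* We have $\partial U/\partial g_i=g_i/2+h_i$, where
$$h_i=\delta\,\mathbb E_\varpi\big[\varpi(i)\big(\delta\langle\varpi,g\rangle+\beta f(\varpi)s_1\big)_+\big].$$
By symmetry, $h_i$ vanishes at $g=0$ for every $s_1$. Hence $|h_i|\le\delta^2\mathbb E_\varpi|\varpi(i)\langle\varpi,g\rangle|\le\epsilon\|g\|_1$. A step in gate $i$ is
$$g_i'=(1-\eta/2)g_i-\eta h_i+\eta\zeta_i,\qquad\zeta_i\sim N(0,1).$$
Without the term $h_i$, this step preserves $N(0,\tau^2)$, where $\tau^2=\eta/(1-\eta/4)\ge\eta$.

Fix $j\le l$ and condition on $\mathcal G_j$. Put $M=\mathbb E[\|g\|_1\mid\mathcal G_j]$ and $m_j=\max_{i>j}|g_i|$, with $m_l=0$. For $i\le j$, let $d_i$ be the $1$-Wasserstein distance from the conditional law of $g_i$ to $N(0,\tau^2)$. Since $\mathcal G_j\subset\mathcal G_i$, the variables $g_i$ and $g_i'$ have the same conditional law. Running an optimal coupling for one step with common noise gives
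$$d_i\le(1-\eta/2)d_i+\eta\epsilon M,$$
so $d_i\le2\epsilon M$. It follows that $M\le l(\tau+m_j)+2l\epsilon M$, and hence $M\le2l(\tau+m_j)$. Therefore
$$d_j\le4\cdot10^{-4}(\tau+m_j).\tag{6.1}$$

Couple $g_j$ optimally with $\tau Z$, where $Z\sim N(0,1)$ conditionally on $\mathcal G_j$. If $j\le k$, then outside $\Omega_j$ we have $\operatorname{sgn}(g_l)g_j>m_j/2$. By (6.1) and Markov's inequality, the conditional probability of this is at most
$$\mathbb P(Z>-1/2)+\frac{2d_j}{\tau+m_j}\le0.692+0.001<\frac34.$$
This proves the first claim.

For any $j\le l$, if $m_j\le1.5\tau$, then $d_j\le10^{-3}\tau$, and
$$\mathbb P(\tau\le g_j\le1.5\tau\mid\mathcal G_j)\ge\mathbb P(1.1\le Z\le1.4)-0.01\ge\frac1{25}.$$
Applying this for $j=l,l-1,\dots,1$ shows that $g\in[\tau,1.5\tau]^l$ with probability at least $25^{-l}$. By Lemma 10(b),
$$\mathbb EJ_0^2\ge\frac{10^{-4}}{l\varsigma^2}\cdot\frac{\eta}{3600\,(25A^2)^l}.$$
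Since $l=k+1\le2k$, the second claim follows. ∎

*Proof of Theorem 2(b).* Consider any equilibrium. We first show that
$$J_{j-1}=0\quad\text{almost surely on }\Omega_j,\qquad1\le j\le k.\tag{6.2}$$
For $j=1$ this is Lemma 10(a). Suppose it holds for some $j<k$. We have $\Omega_{j+1}\subset\Omega_j$ and $\Omega_{j+1}\in\mathcal S_j$. Since $\zeta=0$, inequality (5.7) gives
$$\mathbb E[J_j\,1_{\Omega_{j+1}}]\le K_0\,\mathbb E[|J_{j-1}|\,1_{\Omega_{j+1}}]=0.$$
This proves (6.2).

By (5.4), $q_j=b_js_j+J_{j-1}/2$ with $1/4\le b_j\le1/2$. The variable $s_j$ is $\mathcal G_j$-measurable, so (6.2) and Lemma 11 imply
$$\mathbb Eq_j^2\ge\frac1{16}\mathbb E[s_j^2\,1_{\Omega_j}]\ge\frac1{64}\mathbb Es_j^2.$$
Consequently,
$$\|J_{j-1}\|_{L^2}\le2\|q_j\|_{L^2}+\|s_j\|_{L^2}\le10\|q_j\|_{L^2}.$$
Now (5.5) and (5.6) give
$$\mathbb EJ_j^2\ge\frac{\eta(m-1)}{16}\,\mathbb Eq_j^2\ge\frac{\eta(m-1)}{1600}\,\mathbb EJ_{j-1}^2.$$

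Choose $m=1+\lceil1600e/(c_*\eta)\rceil$. By Lemma 11 and (5.3), $2\mathbb EU\ge\pi\eta e^k$. The model has $k(m+1)+1$ coordinates. Lemma 6 therefore gives a system of size at most $k(m+1)+2$, with the required noise, whose floor is at least $\sigma^2\eta e^k$.

It remains to choose $k$. We have $m+1\le K_1/\eta$ with $K_1=1600e/c_*+6$. Let $c=1/(3K_1)$ and $k=\lfloor(r-2)/(m+1)\rfloor$. If $\eta r\ge1/c$, then $k\ge\eta r/K_1-2\ge c\eta r\ge1$, and the theorem follows. ∎

## Appendix: Proof of Lemma 10

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with compact support in $(1,2)$ and $\chi=1$ on $[1.1,1.9]$. Write $\chi(t)=\int\hat\chi(s)e^{\mathrm ist}ds$ and $A=\int|\hat\chi|$. Let the coordinates of $\varpi$ be independent with density $|\hat\chi|/A$. This density is even and has a finite second moment $\varsigma^2>0$. Put
$$f(\varpi)=\operatorname{Re}\prod_{i=1}^l\frac{\hat\chi(\varpi(i))}{|\hat\chi(\varpi(i))|},$$
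with $f=0$ where a denominator vanishes. Then $f$ is even, $|f|\le1$, and Fourier inversion gives
$$\mathbb E[f(\varpi)\cos\langle\varpi,g\rangle]=\frac1{2A^l}\Big(\prod_{i=1}^l\chi(g_i)+\prod_{i=1}^l\chi(-g_i)\Big).$$
Taking $g=0$ shows that $\mathbb Ef(\varpi)=0$.

By symmetry, $\Gamma(g)=\frac12\mathbb E[f(\varpi)|\langle\varpi,g\rangle|]$. The identity $|s|=\frac2\pi\int_0^\infty(1-\cos ts)t^{-2}dt$ and Fubini's theorem now yield
$$\Gamma(g)=-\frac1{2\pi A^l}\int_0^\infty\Big(\prod_{i=1}^l\chi(tg_i)+\prod_{i=1}^l\chi(-tg_i)\Big)\frac{dt}{t^2}.$$
This proves (a). If $g\in[\tau,1.5\tau]^l$, the first product equals $1$ for $1.1/\tau\le t\le1.25/\tau$. Hence
$$|\Gamma(g)|\ge\frac\tau{2\pi A^l}\Big(\frac1{1.1}-\frac1{1.25}\Big)\ge\frac\tau{60A^l},$$
which proves (b). ∎
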